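# Order Optimal Stochastic Search for Stationary Points in Low Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding an $\epsilon$-stationary point of a smooth non-convex function of $d$ variables from stochastic gradients. When $d$ is unrestricted, the optimal number of queries is $\Theta(\epsilon^{-4})$ under bounded variance and $\Theta(\epsilon^{-3})$ under mean-squared smoothness. We propose an algorithm called *Multi-Resolution Trap* (MRT) that needs only $\tilde O(\epsilon^{-2})$ queries on $\mathbb R^d$ for $d\le3$, under bounded variance alone. Under mean-squared smoothness, it attains the same rate on a cube for $d\le5$. These bounds are optimal among all algorithms, up to poly-logarithmic factors. MRT makes its queries in $O(\log(1/\epsilon))$ rounds. For every fixed $d$, we prove that its query complexity is optimal, up to poly-logarithmic factors, among algorithms with poly-logarithmically many rounds.

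## 1 Introduction

Learning with a non-convex loss is usually carried out by searching for a point where the gradient of the expected loss is small. The learner sees only noisy gradients, and estimating the gradient to accuracy $\epsilon$ at one given point already takes order $\epsilon^{-2}$ samples. In high dimensions, the search costs polynomially more than this. For exact oracles, a long line of work shows that the search is much easier in low dimensions. To our knowledge, the corresponding question for stochastic gradients has remained open, even on $\mathbb R^2$.

In this paper, the dimension $d$ is fixed and the domain is either $\mathbb R^d$ or a cube. An algorithm queries stochastic gradients in rounds and then outputs a point. We

- a) show that the query complexity is $\tilde\Theta(\epsilon^{-2})$ for $d\le3$, and also for $d\le5$ on a cube under mean-squared smoothness (cf. Corollary 1);
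- b) determine, for every $d$, the query complexity of algorithms with poly-logarithmically many rounds (cf. Theorems 1 and 2);
- c) improve polynomially on both dimension-free rates on a cube of any fixed dimension (cf. Proposition 1).

### 1.1 Background

Stochastic gradient descent (SGD) finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ queries when the noise has bounded variance [Ghadimi and Lan, 2013]. If the stochastic gradients are Lipschitz in mean square and a sample can be evaluated at two points, variance reduction gives $O(\epsilon^{-3})$ [Fang et al., 2018]. Arjevani et al. [2023] proved both rates optimal, using instances whose dimension grows polynomially in $1/\epsilon$.

The fixed-dimensional problem with exact oracles goes back to Vavasis [1993]. Bubeck and Mikulincer [2024] introduced the idea of trapping a stationary point in a shrinking box, and obtained $\tilde\Theta(\epsilon^{-1/2})$ on the square. Hollender and Zampetakis [2025] gave a trap based on two parallel cuts, with $O(\epsilon^{-(d-1)/2})$ queries on a cube and $O(\epsilon^{-(d-1)})$ on $\mathbb R^d$, for $d\ge2$. Zhou et al. [2025] showed that the exponent $(d-1)/2$ is optimal for logarithmically many rounds. Chewi et al. [2023] treated the case $d=1$. A recent preprint shows that gradient descent is optimal among randomized first-order algorithms once $d\ge7$ [arXiv:2612.39689]; see also [arXiv:2612.42959]. The trapping algorithms compare exact function values, which a stochastic gradient oracle does not supply.

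Our starting point comes from one-shot distributed learning. In the Multi-Resolution Estimator (MRE) of Sharifnassab et al. [2019], each machine reports the difference between its gradients at a grid point and at that point's parent in a coarser grid. Fine grids have many points, but their differences are small and need few samples. By summing differences, MRE approximates the expected gradient over a whole cube from $\tilde O(\epsilon^{-\max(d,2)})$ smooth sample functions. Its authors use this to minimize a strongly convex loss. Read as a method for finding stationary points, it has the optimal rate on a cube for $d\le2$, and does not improve on variance reduction for $d\ge3$. A related multilevel principle appears in parametric integration [Heinrich and Sindambiwe, 1999].

### 1.2 Our contributions

The table gives the query complexity with poly-logarithmically many rounds. Each entry is both an upper and a lower bound, up to poly-logarithmic factors.

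| Domain | Bounded variance | Mean-squared smoothness |
|---|---|---|
| $\mathbb R^d$ | $\epsilon^{-\max(2,\,d-1)}$ | $\epsilon^{-\max(2,\,d-1)}$ |
| Cube | $\epsilon^{-\max(2,\,(d+1)/2)}$ | $\epsilon^{-\max(2,\,(d-1)/2)}$ |

Wherever the exponent equals $2$, the lower bound holds for any number of rounds. On $\mathbb R^2$ and $\mathbb R^3$, the optimal complexity is thus about the square root of the SGD bound. Where the exponent exceeds $2$, we do not determine the complexity with unlimited rounds.

MRT applies the idea of MRE to function values on $(d-1)$-dimensional cross-sections, and feeds the estimates to the trap of Hollender and Zampetakis [2025]. Each grid point has two parents, and the quantity estimated is an integral of gradient differences along the segment between them. A grid with $q$ cells per side has about $q^{d-1}$ points. The variance of one observation decays as $q^{-2}$ merely because the segment is short, so the method works without any smoothness of the samples. Under mean-squared smoothness, the variance decays as $q^{-4}$. This produces the thresholds $d=3$ and $d=5$. Our lower bound matches the noise cost of each resolution separately.

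### 1.3 Outline

Section 2 defines the model. Section 3 describes the algorithm and states the results, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Problem Definition

Let $X=[-D,D]^d$, where $D=\infty$ means $X=\mathbb R^d$. Norms are Euclidean. For a differentiable $F:X\to\mathbb R$, a point $x\in X$ is *$\epsilon$-stationary* if
$$\langle\nabla F(x),y-x\rangle\ge-\epsilon\|y-x\|\qquad\text{for all }y\in X.$$
At interior points this says $\|\nabla F(x)\|\le\epsilon$.

The function is accessed through a measurable stochastic gradient $g(x,\xi)=\nabla F(x)+z(x,\xi)$. A *query* specifies two points $x,y\in X$ and returns $g(x,\xi)$ and $g(y,\xi)$ for a fresh independent sample $\xi$. A *$k$-round algorithm* makes its queries in $k$ batches, each chosen using earlier answers and internal randomness. Its cost is the worst-case total number of queries. Computation between queries is not counted.

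**Assumption 1.** The following hold with known parameters.

- $\nabla F$ is $L$-Lipschitz and $F(0)-\inf_XF\le\Delta$. At least one of $D$ and $\Delta$ is finite.
- For all $x$, $\ \mathbb E\,z(x,\xi)=0$ and $\mathbb E\|z(x,\xi)\|^2\le\sigma^2$.
- For all $x\ne y$, $\ \mathbb E\|z(x,\xi)-z(y,\xi)\|^2\le M^2\|x-y\|^2$.

The case $M=\infty$ is *bounded variance*, and the case $M<\infty$ is *mean-squared smoothness*. When $M=\infty$, our upper bounds also hold if each sample can be evaluated at only one point.

Define
$$R=\min\{D,\Delta/\epsilon\},\qquad K=\sqrt{LR/\epsilon},\qquad V(q)=\min\Big\{\frac{\sigma^2}{\epsilon^2q^2},\frac{M^2R^2}{\epsilon^2q^4}\Big\},$$
and
$$\Psi=\frac{\sigma^2}{\epsilon^2}+K^{d-1}+\max_{1\le q\le K}q^{d-1}V(q).\tag{1}$$
We assume throughout that $K\ge2$. Constants, and the powers of logarithms hidden by $\tilde O$, may depend on $d$.

## 3 Algorithms and Main Results

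We first describe the trap with a naive estimator, and then replace that estimator to obtain MRT. The last two subsections give the lower bound and a variant with many rounds.

### 3.1 A simple approach with a single resolution

All boxes are closed and axis-parallel. The *walls* of a box $Q\subseteq X$ are its facets that are not contained in the boundary of $X$. A *slice* of $Q$ is its intersection with a hyperplane orthogonal to a coordinate axis. Let
$$J=d\,\big\lceil\log_{3/2}(20\sqrt d\,K^2)\big\rceil,\qquad \epsilon_j=\frac\epsilon4\Big(1+\frac jJ\Big).$$
The following is a version of the trap of Hollender and Zampetakis [2025] that tolerates estimation errors. It maintains a box $Q$ and a *pivot* $x\in Q$, starting from $Q=X\cap[-5R,5R]^d$ and $x=0$. For $j=0,\dots,J-1$:

1. Let $a$ be the length of a longest edge of $Q$. Let $S_1,S_2$ be the slices that cut this edge into thirds, and set $\delta=\epsilon a/(48J)$.
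2. Compute a continuous function $\hat F$ on $S_1\cup S_2$ that, with high probability, satisfies
$$\big|\hat F(y)-\big(F(y)-F(x)\big)\big|\le\delta\qquad\text{for all }y\text{ on the slices}.\tag{2}$$
3. Let $E=\{y\in S_1\cup S_2:\ \hat F(y)+\delta+\epsilon_j\|y-x\|\le0\}$. If $E$ is empty, let $x'=x$. Otherwise let $x'$ minimize $\hat F$ over $E$.
4. Cut $Q$ along the slice farther from $x'$, breaking ties arbitrarily. Keep the part containing $x'$, and make $x'$ the pivot.

The output is a point $\hat x$ of the final box that lies on every facet of $X$ touched by that box.

Only Step 2 makes queries. In the first iteration, it needs a grid of about $K^{d-1}$ points on each slice. The naive approach integrates stochastic gradients from the pivot to each grid point separately, at a cost of at least order $\sigma^2/\epsilon^2$ per point. On $\mathbb R^3$ this amounts to $\epsilon^{-4}$ queries, the same as SGD.

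### 3.2 The main algorithm

MRT implements Step 2 with the following estimator. Its inputs are a slice $S$ and a pivot $x$ of a box of diameter at most $r$, an accuracy $\delta$, and a failure probability $\beta'$.

- **Grids.** Let $r_l=2^{-l}r$, and let $t$ be the least non-negative integer with $Lr_t^2\le\delta$. For $l=0,\dots,t$, divide each edge of $S$ into $2^l$ equal parts, and let $G_l$ be the resulting grid of $(2^l+1)^{d-1}$ points. Index the grid positions along each edge by $0,\dots,2^l$. For $p\in G_l\setminus G_{l-1}$, let $v$ consist of one grid step in each coordinate where $p$ has an odd index, and zero elsewhere. The *parents* $p-v$ and $p+v$ belong to $G_{l-1}$, and $\|v\|\le r_l$.

- **Observations.** For $\tau\in[0,1]$, one query gives
$$Y_p(\tau)=\begin{cases}\big\langle g(x+\tau(p-x),\xi),\,p-x\big\rangle,&p\in G_0,\\[2pt] \tfrac12\big\langle g(p-\tau v,\xi)-g(p+\tau v,\xi),\,v\big\rangle,&p\notin G_0.\end{cases}$$

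- **Sample sizes.** Let $\delta'=\delta/(2t+2)$ and $\nu_0=\sigma^2r^2$. For $l\ge1$, let $\nu_l=\min\{\sigma^2r_l^2,M^2r_l^4\}$. Set
$$n_l=\Big\lceil\frac{8\nu_l}{\delta'^2}+2\Big(\frac{Lr_l^2}{\delta'}\Big)^{2/3}\Big\rceil.\tag{3}$$
For a point $p$ that first appears in $G_l$, average $Y_p(\tau_i)$ over $i=1,\dots,n_l$, where the $\tau_i$ are independent and uniform on $[(i-1)/n_l,\,i/n_l]$. Let $\hat\Gamma(p)$ be the median of $m$ independent such averages, where $m$ is the least odd integer exceeding $8\ln(|G_t|/\beta')$.

We set $\hat F(p)=\hat\Gamma(p)$ on $G_0$, and proceed from coarse to fine grids by
$$\hat F(p)=\frac{\hat F(p-v)+\hat F(p+v)}2+\hat\Gamma(p).\tag{4}$$
Multilinear interpolation extends $\hat F$ from $G_t$ to $S$.

MRT calls this estimator with $r=\sqrt d\,a$ and $\beta'=\beta/(2J)$. All queries of one iteration are made in a single round.

**Theorem 1.** *For $\beta\in(0,1/2)$, MRT outputs an $\epsilon$-stationary point with probability at least $1-\beta$. It uses $O(\log K)$ rounds and at most*
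$$C\,\big(\Psi+K^{4/3}\big)\,\log_2^{C}(K)\,\log(1/\beta)$$
*queries, where $C$ depends only on $d$.*

Appendix A contains the proof. We show there that no point on a wall lies steeply below the pivot, and that this forces the box to contain a nearly stationary point.

### 3.3 A matching lower bound

**Theorem 2.** *Suppose that a $k$-round algorithm with $N$ queries outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumption 1. Then, for some $c>0$ depending only on $d$,*
$$N\ge\frac{\sigma^2}{36\epsilon^2}\qquad\text{and}\qquad N\ge\frac{c\,\Psi}{k^{d-1}}.$$

The first inequality is a standard testing bound. For the second, we hide a descending trench whose width is about $R/q$ (Appendix B). Hidden paths underlie the lower bounds of Vavasis [1993], Bubeck and Mikulincer [2024], and Zhou et al. [2025], and we borrow the Bernoulli noise of Arjevani et al. [2023]. Varying the width together with the noise recovers the maximum in (1).

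For $d\ge3$ we have $K^{4/3}\le\Psi$. With poly-logarithmically many rounds, the two theorems then match in their joint dependence on $L,\Delta,D,\sigma,M$ and $\epsilon$.

**Corollary 1.** *Fix positive values of the parameters other than $\epsilon$, and let $\epsilon\to0$. The table in Subsection 1.2 gives the query complexity with poly-logarithmically many rounds. With unlimited rounds, the complexity is $\tilde\Theta(\epsilon^{-2})$ if $d\le3$, and also if $d\le5$ and both $D$ and $M$ are finite.*

Indeed, on $\mathbb R^d$ we have $K\asymp\epsilon^{-1}$, and $V(q)\asymp\epsilon^{-2}q^{-2}$ for $q\le K$. On a cube, $K\asymp\epsilon^{-1/2}$, and $V(q)$ has order $\epsilon^{-2}q^{-2}$ if $M=\infty$ and $\epsilon^{-2}q^{-4}$ otherwise. Substituting in (1) gives the table, and $K^{4/3}=O(\epsilon^{-2})$ in all cases.

The transition is abrupt. On $\mathbb R^3$, logarithmically many rounds suffice for $\tilde O(\epsilon^{-2})$ queries. On $\mathbb R^4$, any algorithm with that many queries would need $\tilde\Omega(\epsilon^{-1/3})$ rounds.

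### 3.4 Higher dimensions with unlimited rounds

Our estimator can also be combined with the cut-and-flow scheme of Bubeck and Mikulincer [2024].

**Proposition 1.** *Let $d\ge5$ and $D<\infty$, and fix the parameters other than $\epsilon$. An $\epsilon$-stationary point can be found with probability at least $2/3$ using $\tilde O(\epsilon^{-4(d+1)/(d+3)})$ queries. If $M<\infty$, then $\tilde O(\epsilon^{-3(d-1)/(d+1)})$ queries suffice.*

This is proved in Appendix C. Together with Corollary 1, it shows that neither dimension-free rate is optimal on a cube of fixed size and dimension.

## 4 Discussion

In up to three dimensions, finding a stationary point costs about as much as estimating the gradient at a single point. On a cube, mean-squared smoothness extends this to five dimensions. In these cases, MRT learns the function on an entire slice for essentially the price of learning its values at the corners.

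Our results leave two questions open. The first is the complexity with unlimited rounds above these thresholds. The restriction on rounds in Theorem 2 cannot be dropped for large $d$, as SGD and Proposition 1 show, and we do not know whether $\tilde O(\epsilon^{-2})$ is attainable on $\mathbb R^4$. The second concerns the logarithmic factors and the term $K^{4/3}$, which we have not optimized. That term matters only when $d\le2$ and the noise is small.

# Appendices

## A Proof of Theorem 1

The accuracy of the estimator is given by the following lemma, proved in Appendix D.

**Lemma 1.** *The estimator of Subsection 3.2 satisfies (2) on $S$ with probability at least $1-\beta'$. It makes at most $m\sum_{l=0}^t(2^l+1)^{d-1}n_l$ queries.*

Each call uses fresh samples. By a union bound over the $2J$ calls, (2) holds in all iterations with probability at least $1-\beta$. We work on this event.

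**The invariant.** We claim that after $j$ iterations,
$$F(y)+\epsilon_j\|y-x\|>F(x)\qquad\text{for every }y\text{ on a wall of }Q.\tag{5}$$
If the initial box equals $X$, it has no walls. Otherwise $5R<D$, so $R=\Delta/\epsilon$. Every $y$ on a wall then has $\epsilon_0\|y\|\ge5\Delta/4>F(0)-F(y)$. This proves (5) for $j=0$.

Suppose that (5) holds for $j$. Whether or not $E$ is empty, (2) gives
$$F(x')+\epsilon_j\|x'-x\|\le F(x).$$
Hence, by the triangle inequality, for every $y$,
$$F(y)+\epsilon_j\|y-x'\|-F(x')\ \ge\ F(y)+\epsilon_j\|y-x\|-F(x).\tag{6}$$
So (5) persists on the old walls with pivot $x'$.

Now let $y$ lie on the slice chosen in Step 4. The two slices are $a/3$ apart, so $\|y-x'\|\ge a/6$. If $y\notin E$, the right side of (6) exceeds $-2\delta$ by (2). If $y\in E$, then $\hat F(y)\ge\hat F(x')$, and so $F(y)\ge F(x')-2\delta$. In both cases the left side of (6) exceeds $-2\delta$. Moreover,
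$$(\epsilon_{j+1}-\epsilon_j)\|y-x'\|\ge\frac{\epsilon a}{24J}=2\delta.$$
Every new wall is contained in an old wall or in this slice, so (5) holds for $j+1$.

**The output.** Each iteration multiplies a longest edge by $2/3$. The initial box is a cube of side at most $10R$. The final box therefore has diameter at most
$$\frac{10R\sqrt d}{20\sqrt d\,K^2}=\frac{\epsilon}{2L}.$$
Every edge has been shortened, so the box does not touch two opposite facets of $X$, and $\hat x$ is well defined.

As in the variational principle of Ekeland [1974], let $x^\circ$ minimize $F(y)+\frac\epsilon2\|y-x\|$ over the final box $Q$. Since $\epsilon_J=\epsilon/2$, (5) shows that $x^\circ$ is on no wall. Thus $Q$ and $X$ coincide near $x^\circ$. For $y\in Q$, minimality and the triangle inequality give $F(y)\ge F(x^\circ)-\frac\epsilon2\|y-x^\circ\|$. Hence $\langle\nabla F(x^\circ),u\rangle\ge-\epsilon/2$ for every unit direction $u$ that is feasible for $X$ at $x^\circ$.

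Every facet of $X$ containing $x^\circ$ also contains $\hat x$, so directions feasible at $\hat x$ are feasible at $x^\circ$. Since $\|\nabla F(\hat x)-\nabla F(x^\circ)\|\le\epsilon/2$, the point $\hat x$ is $\epsilon$-stationary.

**The number of queries.** In every iteration, $a\le10R$, $r=\sqrt d\,a$ and $\delta=\epsilon a/(48J)$. Consequently $2^t=O(\sqrt J\,K)$, both $J$ and $t$ are $O(\log K)$, and $m=O(\log(K/\beta))$. Writing $q=2^l$, we have
$$\frac{\nu_0}{\delta^2}=O\Big(\frac{J^2\sigma^2}{\epsilon^2}\Big),\qquad \frac{\nu_l}{\delta^2}=O\big(J^2V(q)\big)\ \ (l\ge1),\qquad \frac{Lr_l^2}{\delta}=O\Big(\frac{JK^2}{q^2}\Big).$$
By (3) and Lemma 1, the total cost is bounded, up to the logarithmic factors in the theorem, by
$$\frac{\sigma^2}{\epsilon^2}+\max_{1\le q\le O(\sqrt JK)}q^{d-1}\Big(1+V(q)+(K/q)^{4/3}\Big).$$
The expression in parentheses is non-increasing in $q$, so restricting to $q\le K$ loses only a factor $O(J^{(d-1)/2})$. On $[1,K]$ we have $q^{d-1}(K/q)^{4/3}\le\max\{K^{4/3},K^{d-1}\}$. Theorem 1 follows. ∎

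## B Proof of Theorem 2

**The first inequality.** Let $x_\pm=\pm(2\epsilon/L)e_1$ and $F_\pm(x)=\frac L2\|x-x_\pm\|^2$. Let $z(x,\xi)=\xi e_1$ with $\xi\sim\mathcal N(0,\sigma^2)$. Since $K\ge2$, we have $x_\pm\in X$ and Assumption 1 holds.

Taking $y=x_\pm$ in the definition shows that an $\epsilon$-stationary point of $F_\pm$ lies within $\epsilon/L$ of $x_\pm$. The two solution sets are therefore disjoint. In particular $N\ge1$, and the laws of the two transcripts are at total variation distance at least $1/3$.

For $\sigma>0$, a query is equivalent to one draw from $\mathcal N(\mp2\epsilon,\sigma^2)$, and contributes $8\epsilon^2/\sigma^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives $1/9\le4N\epsilon^2/\sigma^2$. Thus
$$N\ge\max\{1,\ \sigma^2/(36\epsilon^2)\}.\tag{7}$$

**The second inequality.** In view of (1) and (7), it suffices to prove that for each $q\in[1,K]$,
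$$N=\Omega\big(k^{-(d-1)}q^{d-1}(1+V(q))\big).\tag{8}$$
Let $\kappa=3840(k+1)$. If $d=1$ or $q<6\kappa$, then (8) follows from (7), because $V(q)\le\sigma^2/\epsilon^2$. So assume $d\ge2$ and $q\ge6\kappa$. Set
$$\alpha=16\epsilon,\qquad\rho=\frac R{128},\qquad\ell=\frac\rho{k+1},\qquad w=\frac{5R}q.$$
Then $6w/\ell=\kappa/q\le1/6$. We write points as $(s,y)\in\mathbb R\times\mathbb R^{d-1}$.

*The path.* Let $\theta_0=0$, and let $\theta_1,\dots,\theta_{k+1}$ be independent and uniform in the ball of radius $\ell/3$ about the origin of $\mathbb R^{d-1}$. With $\chi(\tau)=3\tau^2-2\tau^3$, define
$$\gamma\big((i-1+\tau)\ell\big)=(1-\chi(\tau))\,\theta_{i-1}+\chi(\tau)\,\theta_i,\qquad\tau\in[0,1],\quad 1\le i\le k+1.$$
Put $\gamma(s)=0$ for $s\le0$ and $\gamma(s)=\theta_{k+1}$ for $s\ge\rho$. Then $\|\gamma'\|\le1$, and $\gamma'$ is $(4/\ell)$-Lipschitz.

*The function.* We use three ingredients.

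- $U(0)=0$. The derivative $U'$ equals $-\alpha$ for $s\le-\rho$, equals $\alpha$ for $s\ge0$, and interpolates linearly in between.
- $A(-2\rho)=\alpha\rho$. The derivative $A'$ equals $2\alpha$ for $|s|\le\rho$, vanishes for $|s|\ge2\rho$, and interpolates linearly in between. Thus $\alpha\rho\le A\le7\alpha\rho$.
- $\phi(u)=\big(\max\{0,1-\|u\|^2\}\big)^2$.

Let $F=F_0-P$, where
$$F_0(s,y)=U(s)+\frac\alpha4\sqrt{w^2+\|y\|^2},\qquad P(s,y)=A(s)\,\phi\Big(\frac{y-\gamma(s)}w\Big).$$
Both $P$ and $\nabla P$ vanish outside the *trench* $\{(s,y):\|y-\gamma(s)\|<w\}$. The next lemma is proved in Appendix E.

**Lemma 2.** *For every realization of the path:*

*(a) $F(0)-\inf F\le\Delta$ and $\|\nabla P\|\le\epsilon q$. Both $\nabla P$ and $\nabla F$ are $(\epsilon q^2/R)$-Lipschitz.*

*(b) Every $\epsilon$-stationary point of $F$ on $X$ lies in the trench and has $s>\rho$.*

*The oracle.* Let $\xi$ be Bernoulli with mean $\pi=1/(1+V(q))$, and let $g=\nabla F_0-(\xi/\pi)\nabla P$. The noise is $(1-\xi/\pi)\nabla P$, and $\mathbb E(1-\xi/\pi)^2=V(q)$. By the definitions of $V$ and $K$,
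$$V(q)(\epsilon q)^2\le\sigma^2,\qquad V(q)(\epsilon q^2/R)^2\le M^2,\qquad\epsilon q^2/R\le L.$$
Lemma 2(a) therefore shows that Assumption 1 holds.

*The chance of hitting the trench.* Fix $1\le j\le k+1$ and a point $(s,y)$ with $s>j\ell$. Then $\gamma(s)$ is a convex combination of at most two of $\theta_j,\dots,\theta_{k+1}$, and one of them has weight at least $1/2$. Given all the other vectors, the point lies in the trench only if this vector falls in a specified ball of radius $2w$. Hence
$$\Pr\big((s,y)\text{ is in the trench}\mid\theta_1,\dots,\theta_{j-1}\big)\le h:=(6w/\ell)^{d-1}=(\kappa/q)^{d-1}\le\tfrac16.\tag{9}$$

*The coupling.* We may assume that the algorithm respects its limits on rounds and queries for every sequence of answers. Consider a simulated run, with the same randomness as the true run, in which every point with $s>j\ell$ queried in round $j$ is answered by $\nabla F_0$.

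The simulated answers in round $j$ depend on the path only through $\theta_1,\dots,\theta_j$. By induction, the simulated queries of round $j$ are independent of $\theta_j,\dots,\theta_{k+1}$, and the simulated output is independent of $\theta_{k+1}$.

The two runs agree unless, for some $j$, a simulated query of round $j$ has $\xi=1$ and contains a point of the trench with $s>j\ell$. Each query has two points and a fresh $\xi$, so by (9) this has probability at most $2N\pi h$. By Lemma 2(b) and (9) with $j=k+1$, the simulated output is $\epsilon$-stationary with probability at most $h$. Therefore $2/3\le2N\pi h+1/6$, which gives
$$N\ge\frac1{4\pi h}=\frac{q^{d-1}(1+V(q))}{4\kappa^{d-1}}.$$
This proves (8) and the theorem. ∎

## C Proof of Proposition 1

Fix an accuracy $\delta\in[\epsilon^2,1]$. We maintain a box $Q$ and a pivot $x\in Q$ such that $F(y)>F(x)$ on all walls, starting from $Q=X$ and $x=0$. A phase consists of a cut and a descent. The total number of estimates is polynomial in $1/\epsilon$. Taking medians of logarithmically many averages, coordinatewise for vectors, makes all of them accurate with probability at least $2/3$.

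**The cut.** Apply Lemma 1, with $r=2\sqrt d\,D$, to the slice $S$ that bisects a longest edge. If $\min_S\hat F\le-\delta$, move the pivot to a minimizer of $\hat F$. By (2), the value at the pivot has not increased, and it is now at most $\min_SF+2\delta$.

**The descent.** Start at the pivot. At the current point $u$, obtain an estimate $\hat g$ with $\|\hat g-\nabla F(u)\|\le\epsilon/8$. Let $u^+$ be the projection of $u-\hat g/L$ onto $X$, so that
$$\langle\hat g+L(u^+-u),\,y-u^+\rangle\ge0\qquad\text{for all }y\in X.\tag{10}$$
If $L\|u^+-u\|\le\epsilon/4$, then $\hat g+L(u^+-u)$ is within $5\epsilon/8$ of $\nabla F(u^+)$. In this case $u^+$ is $\epsilon$-stationary, and we output it.

Otherwise, move a distance $\epsilon/(16L)$ in the unit direction $e$ from $u$ toward $u^+$. Taking $y=u$ in (10) gives $\langle\hat g,e\rangle<-\epsilon/4$. The slope of $F$ is thus at most $-\epsilon/16$ throughout the move. Since $F$ decreases along the trajectory, the trajectory meets no wall and stays in $Q$.

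After $T=\lfloor512L\delta/\epsilon^2\rfloor+1$ moves, the value is below $\min_SF$. We take the endpoint as the pivot and keep the half of $Q$ containing it, which preserves the invariant. After $O(\log(1/\epsilon))$ phases the diameter is at most $\epsilon/(2L)$. The invariant implies (5), so the output argument of Appendix A applies.

**The cost under bounded variance.** Each $\hat g$ takes $\tilde O(\epsilon^{-2})$ queries, so a descent costs $\tilde O(\delta\epsilon^{-4})$. Since $2^t=O(\delta^{-1/2})$, Lemma 1 bounds the cost of a cut by $\tilde O(\delta^{-(d+1)/2})$. The choice $\delta=\epsilon^{8/(d+3)}$ gives the first claim.

**The cost under mean-squared smoothness.** For $d\ge5$, Lemma 1 now bounds the cost of a cut by $\tilde O(\delta^{-(d-1)/2})$. Along the trajectory $u_0,u_1,\dots$, we use differences at dyadic lags, as in nested variance reduction [Zhou et al., 2018].

Let $B$ be a power of two in $[1/\epsilon,2/\epsilon)$. If $B$ divides $i$, estimate $\nabla F(u_i)$ directly. Otherwise, let $2^l$ be the largest power of two dividing $i$. Estimate $\nabla F(u_i)-\nabla F(u_{i-2^l})$ by two-point queries, and add it to the estimate at $u_{i-2^l}$. Each $\hat g$ is then a sum of at most $1+\log_2B$ terms, and we estimate every term to accuracy $\epsilon/(8+8\log_2B)$.

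A difference at lag $2^l$ has variance $O(4^l\epsilon^2)$, and so costs $\tilde O(4^l)$ queries. There are at most $T/2^l$ such differences. A descent therefore costs
$$\tilde O\big(TB+(1+T/B)\epsilon^{-2}\big)=\tilde O(\delta\epsilon^{-3}+\epsilon^{-2}).$$
The choice $\delta=\epsilon^{6/(d+1)}$ gives the second claim. ∎

## D Proof of Lemma 1

The query count is immediate from the construction. Let $p$ first appear in $G_l$. Write $\mu(\tau)=\mathbb E\,Y_p(\tau)$ and $\Gamma(p)=\int_0^1\mu(\tau)\,d\tau$. The fundamental theorem of calculus gives
$$\Gamma(p)=\begin{cases}F(p)-F(x),&l=0,\\ F(p)-\tfrac12\big(F(p-v)+F(p+v)\big),&l\ge1.\end{cases}\tag{11}$$
The function $\mu$ is $Lr_l^2$-Lipschitz. Also $\operatorname{var}Y_p(\tau)\le\nu_l$. This is clear for $l=0$, and for $l\ge1$,
$$\operatorname{var}Y_p(\tau)\le\tfrac14\|v\|^2\,\mathbb E\|z(p-\tau v,\xi)-z(p+\tau v,\xi)\|^2\le\min\{\sigma^2r_l^2,M^2r_l^4\}.$$

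Each $\tau_i$ ranges over an interval of length $1/n_l$. Hence each average has mean $\Gamma(p)$ and, by (3), variance at most
$$\frac{\nu_l}{n_l}+\frac{L^2r_l^4}{n_l^3}\le\frac{\delta'^2}4.$$
By Chebyshev's inequality, it misses $\Gamma(p)$ by more than $\delta'$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-m/8}\le\beta'/|G_t|$. Thus, with probability at least $1-\beta'$, we have $|\hat\Gamma(p)-\Gamma(p)|\le\delta'$ for all $p\in G_t$.

By (11), the function $F-F(x)$ satisfies the recursion (4) with $\Gamma$ in place of $\hat\Gamma$. Induction on $l$ bounds the error on $G_l$ by $(l+1)\delta'\le\delta/2$.

Finally, multilinear interpolation writes each $y\in S$ as a convex combination $\sum_p\lambda_pp$ of grid points within distance $r_t$ of $y$. The first-order Taylor terms at $y$ cancel, so
$$\Big|\sum_p\lambda_pF(p)-F(y)\Big|\le\frac{Lr_t^2}2\le\frac\delta2.$$
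Adding the two errors gives (2). ∎

## E Proof of Lemma 2

Let $\psi(s,y)=\phi\big((y-\gamma(s))/w\big)$. We use $w\le\ell\le\rho/2$ and $\alpha\rho=\epsilon R/8$.

**(a)** Since $\min U=-\alpha\rho/4$ and $\alpha\rho\le A\le7\alpha\rho$, we have
$$F(0)-\inf F\le7\alpha\rho\le\epsilon R\le\Delta.$$
The gradient of $\phi$ has norm at most $2$ and is $8$-Lipschitz. The Jacobian of $(s,y)\mapsto(y-\gamma(s))/w$ has norm at most $\sqrt2/w$ and is $4/(\ell w)$-Lipschitz. Hence $\|\nabla\psi\|\le3/w$, and $\nabla\psi$ is $(24/w^2)$-Lipschitz. From $\nabla P=A'\psi e_1+A\nabla\psi$, we obtain
$$\|\nabla P\|\le2\alpha+\frac{21\alpha\rho}w\le\frac{23\alpha\rho}{w}\le\epsilon q$$
and
$$\operatorname{Lip}(\nabla P)\le\frac{2\alpha}\rho+\frac{12\alpha}w+\frac{168\alpha\rho}{w^2}\le\frac{182\alpha\rho}{w^2}.$$
Moreover, $\operatorname{Lip}(\nabla F_0)\le\max\{2\alpha/\rho,\ \alpha/(4w)\}\le2\alpha\rho/w^2$. The claim follows because $184\alpha\rho/w^2=\frac{23}{25}\epsilon q^2/R$.

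**(b)** If $\phi(u)\le3/4$, then $\|u\|\ge1/3$. If in addition $\phi(u)\ge1/4$, then $\|\nabla\phi(u)\|=4(1-\|u\|^2)\|u\|\ge2/3$. We rule out $\epsilon$-stationarity in four cases.

1. *$s>0$ and $\psi=0$.* Here $\partial_sF=\alpha>\epsilon$, and the direction $-e_1$ is feasible.

2. *$0<s\le\rho$ and $\psi>0$.* The point is interior to $X$, since $\|y\|<\ell/3+w\le\rho<D$. The vector $(1,\gamma'(s))$ has norm at most $\sqrt2$, and the derivative of $\psi$ along it is zero. The derivative of $F$ along it is therefore within $\alpha/4$ of $\alpha(1-2\psi)$. If $\psi\notin[1/4,3/4]$, this gives $\|\nabla F\|\ge\alpha/(4\sqrt2)>\epsilon$. If $\psi\in[1/4,3/4]$, then
$$\|\nabla_yF\|\ge\frac23\cdot\frac{\alpha\rho}w-\frac\alpha4>\epsilon.$$

3. *$s\le0$ and $\psi\le3/4$.* Here $\gamma(s)=0$ and $\|y\|\ge w/3$. The term $-P$ is non-decreasing in $\|y\|$. Along the feasible direction $(0,-y/\|y\|)$, the slope of $F$ is thus at most $-\alpha/(4\sqrt{10})<-\epsilon$.

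4. *$s\le0$ and $\psi>3/4$.* Here $\gamma'(s)=0$, so $\partial_sF=U'-A'\psi$. This is at most $-\alpha/2$ for $s\ge-\rho$, and at most $-\alpha$ for $s<-\rho$. The direction $e_1$ is feasible.

The only points left have $s>\rho$ and $\psi>0$, as claimed. ∎
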